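# A NEARLY OPTIMAL KIEFER APPROXIMATION OF THE BAYESIAN BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

Consider the Bayesian bootstrap of i.i.d. real observations in which each observation keeps its exponential weight as the sample grows. This process and the associated posterior Dirichlet process are approximated by a Kiefer process independent of the data at the rate $n^{-1/2}(\log n)^{3/2}(\log\log n)^{5/2}$. For a continuous distribution, no such approximation has an error of smaller order than $n^{-1/2}(\log n)^{3/2}(\log\log n)^{1/2}$.

*AMS subject classifications.* Primary 62G09; secondary 60F17.

*Key words and phrases.* Bayesian bootstrap, Dirichlet process, Kiefer process, strong approximation.

**1. Introduction.** Suppose that $X_1,X_2,\ldots$ are independent real observations with a common distribution function $F_0$. Write $\mathbf X$ for the whole sequence and $F_n$ for the empirical distribution function of its first $n$ terms. The Bayesian bootstrap (BB) of Rubin (1981) describes the uncertainty about $F_0$ through a random distribution function $D_n$ whose masses at $X_1,\ldots,X_n$ are uniformly distributed on the simplex. When the observations arrive one at a time, a BB replicate can be kept up to date as follows [compare Lee and Clyde (2004)].

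(1.1) *Step* 1: When $X_n$ arrives, draw an independent standard exponential variable $Y_n$, and leave $Y_1,\ldots,Y_{n-1}$ unchanged.

(1.2) *Step* 2: Let $D_n$ put mass $Y_i/(Y_1+\cdots+Y_n)$ at $X_i$, for $i\le n$.

We call this the *sequential* BB. Our question is how closely $d_n=n^{1/2}(D_n-F_n)$ can be followed, for all $n$ at once, by one Kiefer process that is independent of $\mathbf X$. Independence is what makes such an approximation a statement about posterior distributions, since the Gaussian process then keeps its law when the data are fixed.

Lo (1987, Theorem 2.1) approximated the BB, the posterior Dirichlet process and Efron's bootstrap by a Kiefer process independent of $\mathbf X$, at the rate $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$. The closest later work is that of Ray and van der Vaart (2021). They reached $n^{-1/2}\log n$ with a separate Brownian bridge for each $n$, evaluated at $F_n$. With a Kiefer process, or with $F_0$ in place of $F_n$, their rates remain $n^{-1/4}$ up to logarithms. Horváth, Kokoszka and Steinebach (2000) and Alvarez-Andrade and Bouzebda (2013) give approximations of weighted bootstraps in which the Gaussian process need not be independent of the data.

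Lo builds every $D_n$ from the spacings of one uniform sequence. His $d_n$ is thus essentially a uniform quantile process, and for that process the power $n^{-1/4}$ in a Kiefer approximation cannot be improved [Deheuvels (1997)]. The sequential BB has the same conditional law as Lo's for each $n$, but a different joint law in $n$.

We show that for the sequential BB the rate $n^{-1/2}(\log n)^{3/2}(\log\log n)^{5/2}$ is attained for every $F_0$. This is smaller even than the rate $n^{-1/2}\log^2n$ which Komlós, Major and Tusnády (1975) obtained for the ordinary empirical process. We also show that, for continuous $F_0$, every Kiefer process independent of $\mathbf X$ has an error of order at least $n^{-1/2}(\log n)^{3/2}(\log\log n)^{1/2}$ infinitely often. So the powers of $n$ and $\log n$ are exact, and an iterated logarithm is unavoidable. We do not determine its best power, which lies between $1/2$ and $5/2$.

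Section 2 states the two theorems. Section 3 applies the first one to simultaneous bands and to the smoothed BB. The main proofs occupy Section 4.

REMARK 1.1. Several ingredients are borrowed. Bounding a transport distance by interpolation with a Stein kernel follows Ledoux, Nourdin and Peccati (2015). The decomposition of a staircase in Lemma 4.2 is of Rademacher–Menshov type. The lower bound adapts the idea of testing against a Riesz product [Halász (1981), Temlyakov (1995)]. Localized Walsh functions with vanishing moments serve a similar purpose in Wengiel (2026). The steps particular to the present problem are the nonlinear velocity field of Lemma 4.2 and the test function of Lemma 4.6.

**2. Strong approximations and the sequential bootstrap.** Let $\mu$ be a gamma process with a fixed finite shape measure $\alpha$, and let $\mathbf X$, $\{Y_i\}$ and $\mu$ be independent. The probability space may be enlarged whenever necessary. With $S_n=Y_1+\cdots+Y_n$, put

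$$D_n(x)=S_n^{-1}\sum_{i\le n}Y_i1\{X_i\le x\},\qquad D_{\alpha n}(x)=\frac{\mu(x)+S_nD_n(x)}{\mu(\infty)+S_n}.\tag{2.1}$$

Conditionally on $\mathbf X$, $D_{\alpha n}$ has the posterior distribution that results from a Dirichlet prior with shape measure $\alpha$ [Ferguson (1973)]. Write $d_{\alpha n}=n^{1/2}(D_{\alpha n}-F_n)$. A bootstrap sample in the sense of Efron (1979) consists of $n$ variables which, given $\mathbf X$, are i.i.d. from $F_n$. If $F_n^*$ is their empirical distribution function, write $d_n^*=n^{1/2}(F_n^*-F_n)$.

By a Kiefer process we mean a continuous centered Gaussian process $K$ on $[0,1]\times[0,\infty)$ with covariance $(s\wedge s'-ss')(t\wedge t')$. Finally, set

$$l_\kappa(n)=n^{-1/2}(\log n)^{3/2}(\log\log n)^\kappa .$$

THEOREM 2.1. *Let $F_0$ be arbitrary, and let $D_n$ and $D_{\alpha n}$ be given by* (2.1). *One can construct a Kiefer process $K$ independent of $\mathbf X$, and a bootstrap sample for each $n$, such that for almost every $\mathbf X$,*

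$$\sup_x|d_n(x)-n^{-1/2}K(F_0(x),n)|=O(l_{5/2}(n))\quad a.s.\ [P(\cdot|\mathbf X)],\tag{2.2}$$

*and the same bound holds for $d_{\alpha n}$ and for $d_n^*$.*

THEOREM 2.2. *There is an absolute constant $c>0$ with the following property. Let $F_0$ be continuous, let $D_n$ and $D_{\alpha n}$ be given by* (2.1), *and let $K$ be any Kiefer process independent of $\mathbf X$. Then for almost every $\mathbf X$,*

$$\limsup_{n\to\infty}\frac{\sup_x|d_n(x)-n^{-1/2}K(F_0(x),n)|}{l_{1/2}(n)}\ge c\quad a.s.\ [P(\cdot|\mathbf X)],\tag{2.3}$$

*and the same holds for $d_{\alpha n}$.*

Both theorems are proved in Section 4.

REMARK 2.1. In Theorem 2.2, $K$ may depend on the weights in any way. The theorem does use the joint law in $n$ fixed by (2.1). No joint law in $n$ is prescribed for Efron's bootstrap samples, and no lower bound is claimed for $d_n^*$.

**3. Simultaneous bands and the smoothed bootstrap.** Let $K$ be the process of Theorem 2.1. Since $n^{1/2}l_{5/2}(n)$ increases to infinity, that theorem gives the following result at once.

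COROLLARY 3.1. *For almost every $\mathbf X$, with conditional probability one,*

$$n^{-1/2}\max_{k\le n}\sup_xk|D_k(x)-F_k(x)|=n^{-1/2}\max_{k\le n}\sup_x|K(F_0(x),k)|+O(l_{5/2}(n)).$$

Suppose that $F_0$ is continuous and that $\lambda$ is the 95th percentile of the supremum of $|K|$ over $[0,1]^2$. Then the bands $F_k\pm\lambda n^{1/2}/k$ contain $D_k$ for all $k\le n$ with conditional probability tending to $0.95$.

Next let $w$ be a right-continuous kernel of bounded variation and compact support. For a distribution function $G$, let $f_n(s|G)=b_n^{-1}\int w((s-y)/b_n)\,G(dy)$. This equals $b_n^{-1}\int G(s-b_nz)\,dw(z)$, so (2.2) yields a second corollary.

COROLLARY 3.2. *For almost every $\mathbf X$, with conditional probability one and uniformly in $s$,*

$$(nb_n)^{1/2}\{f_n(s|D_n)-f_n(s|F_n)\}=(nb_n)^{-1/2}\int K(F_0(s-b_nz),n)\,dw(z)+O(b_n^{-1/2}l_{5/2}(n)).$$

For $b_n=n^{-\delta}$ the remainder decays polynomially for every $\delta<1$. The rate in Lo (1987) gives this for $\delta<1/2$.

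**4. Proofs.** Lemmas 4.2–4.5 lead to Theorem 2.1, and Lemma 4.6 leads to Theorem 2.2. The letters $C$ and $c$ denote positive absolute constants. We may write $X_i=F_0^{-1}(U_i)$, where the $U_i$ are i.i.d. uniform and independent of the weights. For continuous $F_0$ we take $U_i=F_0(X_i)$. Put

$$T(s,n)=\sum_{i\le n}(Y_i-1)(1\{U_i\le s\}-s).$$

LEMMA 4.1. *Almost surely, $\sup_x|n^{1/2}d_n(x)-T(F_0(x),n)|=O(\log n)$, and likewise for $d_{\alpha n}$.*

PROOF. We have $n^{1/2}d_n=(n/S_n)\{T(F_0,n)-(S_n-n)(F_n-F_0)\}$. Given the $U_i$, the sums $\sum_{i\le n}(Y_i-1)1\{U_i\le s\}$ are partial sums of i.i.d. variables. The Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities therefore show that $\sup_s|T(s,n)|$, $S_n-n$ and $n\sup|F_n-F_0|$ are all $O((n\log n)^{1/2})$ a.s. Finally, $|D_{\alpha n}-D_n|\le\mu(\infty)/S_n$. □

Until the proof of Theorem 2.1, $L$ is a large integer, $n=2^L$ and $\ell=\lceil\log_2L\rceil$. Write $[\xi]_L=(E|\xi|^L)^{1/L}$. Taking a maximum over $2^{O(L)}$ variables increases a bound in this norm by only a constant factor.

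We use three known results. First, Theorem 4 of Adamczak (2008) implies that for independent Euclidean random vectors $\xi_i$,

$$\Big[\big\|\textstyle\sum(\xi_i-E\xi_i)\big\|_2\Big]_L\le C\Big\{\big(\sum E\|\xi_i\|_2^2\big)^{1/2}+L^{1/2}\sup\limits_{\|u\|_2=1}\big(\sum E\langle\xi_i,u\rangle^2\big)^{1/2}+L\big\|\max_i\|\xi_i\|_2\big\|_{\psi_1}\Big\},\tag{4.1}$$

where $\psi_1$ denotes the exponential Orlicz norm.

Second, let the $\xi_i$ be independent matrices with at most $4^L$ rows and columns. Suppose that $\|\xi_i\|_{\rm op}\le\rho$ and that $\sum E\xi_i\xi_i^*$ and $\sum E\xi_i^*\xi_i$ have norms at most $v$. Theorem 1.6 of Tropp (2012) implies

$$\Big[\big\|\textstyle\sum(\xi_i-E\xi_i)\big\|_{\rm op}\Big]_L\le C\{(Lv)^{1/2}+L\rho\}.\tag{4.2}$$

Third, let $\Xi_\theta$, $0\le\theta\le\pi/2$, be a continuous process in a Euclidean space. Suppose that $\int E\|\mathcal V_\theta\|_2^2\,d\theta<\infty$ and

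$$\frac{d}{d\theta}E\phi(\Xi_\theta)=E\langle\mathcal V_\theta,\nabla\phi(\Xi_\theta)\rangle\qquad\text{for all }\phi\in C_c^\infty.\tag{4.3}$$

The superposition principle [Ambrosio, Gigli and Savaré (2008), Theorem 8.2.1] then provides a random absolutely continuous curve which has the law of $\Xi_\theta$ at each time $\theta$, and whose velocity at $(\theta,z)$ is $E[\mathcal V_\theta|\Xi_\theta=z]$.

We now set up the Haar expansion. Dyadic intervals are open on the left. Let $H\subset L^2((0,1]^2)$ consist of the functions that are constant on the $n^2$ cells of side $1/n$. Let $1_x$ be the indicator of $(0,x_1]\times(0,x_2]$, and put $\|w\|_*=\max|\langle w,1_x\rangle|$, the maximum being over grid points $x$.

Let $E_j$ average over dyadic intervals of length $2^{-j}$, with $E_j=0$ for $j<0$. A *shape* is a pair $r\in\{0,\ldots,L\}^2$. Its *level* is $|r|=r_1+r_2$, and shapes are ordered coordinatewise. Put

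$$P_r=(E_{r_1}-E_{r_1-1})\otimes(E_{r_2}-E_{r_2-1}).$$

The range of $P_r$ has an orthonormal basis of Haar functions $h_a$. Their supports $R_a$ partition the square and have area $|R_a|$ between $2^{-|r|}$ and $4\cdot2^{-|r|}$. Let $R_r(x)$ be the one containing $x$. The function $\Lambda_a(x)=\langle h_a,1_x\rangle$ vanishes off $R_a$ and is bounded by $|R_a|^{1/2}$. Hence $|P_r1_x|\le1_{R_r(x)}$.

Let $g=\sum g_ah_a$ be standard Gaussian in $H$. We say that a field $V:H\to H$ *represents* an operator $A$ if

$$E\langle V(g),\nabla\phi(g)\rangle=E\operatorname{tr}(A\nabla^2\phi(g))\qquad\text{for all }\phi\in C_c^\infty(H).$$

Representations add, $A$ and $A^*$ have the same representations, and $Ag$ represents $A$. If $a\ne b$ and $\vartheta(g)$ is bounded and depends on neither $g_a$ nor $g_b$, then Gaussian integration by parts shows that

$$(1-\vartheta)g_bh_a+\vartheta g_ah_b\quad\text{represents}\quad h_a\otimes h_b.\tag{4.4}$$

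Linear fields would give the rate $n^{-1/2}\log^2n$ in our argument. The further gain comes from the choice of $\vartheta$.

For a symmetric operator $M$ and a set $\mathcal P$ of pairs of shapes, write $M_{\mathcal P}=\sum_{(r,r')\in\mathcal P}P_rMP_{r'}$. Let $s_0$ be the power of two in $[30\ell,60\ell)$. Call $(r,r')$ *far* if $0\le|r|-|r'|\le\ell$ and $\max_i(r_i-r_i')\ge2s_0$. A set $\mathcal F$ of far pairs splits into *classes* $\mathcal C$, defined by

$$|r|-|r'|=q,\qquad 2s\le r_i-r_i'<4s,\qquad t\le r_i<t+s.$$

Here $i\in\{1,2\}$, $0\le q\le\ell$, $s\ge s_0$ is a power of two, and $t$ is a multiple of $s$. For such a class put $\sigma^2=s2^{-q}$. For a set $Q$ of shapes put $\mathcal C(Q)=\{(r,r')\in\mathcal C:r\in Q\}$. A *box* of shapes is a product of two integer intervals.

LEMMA 4.2. *Let $M$ be a nonrandom symmetric operator and $\mathcal F$ a set of far pairs. Assume the following.*

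(a) *$\|M_{\mathcal C(Q)}^*1_x\|_2\le\Gamma\sigma(\#Q)^{1/2}$ for every class $\mathcal C$, every grid point $x$, and every box or antichain $Q$.*

(b) *$\|P_rMP_{r'}\|_{\rm op}\le\Gamma(L2^{|r|})^{1/2}$ for $(r,r')\in\mathcal F$.*

(c) *$M$ is a multiplication operator, and $|R_b|^{1/2}\|P_rM(h_b1_R)\|_2\le\Gamma L^{-14}$ whenever $(r,r')\in\mathcal F$, $b$ has shape $r'$, and $R\subset R_b$ is a dyadic rectangle made of cells with $|R|\le L^{-30}|R_b|$.*

*Then $M_{\mathcal F}$ is represented by a field $V$ with $[\|V(g)\|_*]_L\le C\Gamma L^{3/2}\ell^{5/2}$.*

PROOF. By homogeneity take $\Gamma=1$. It suffices to represent $M_{\mathcal C}$, for each nonempty class, with the bound

$$C\sigma(sL)^{1/2}\ell^{3/2}=C2^{-q/2}sL^{1/2}\ell^{3/2},\tag{4.5}$$

because there are $O(L/s)$ values of $t$ and $O(\ell)$ values of $s$. By symmetry take $i=1$. Let $\mathcal W$ be the set of shapes with $t\le r_1<t+s$.

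Write $a\sim b$ if the shapes of $a$ and $b$ form a pair in $\mathcal C$. The first coordinate of the shape of $b$ is then less than $t-s$. For $Q\subset\mathcal W$ put

$$M_{ab}=\langle Mh_a,h_b\rangle,\qquad v_a=\sum_{b:\,a\sim b}M_{ab}g_b,\qquad T_Q(x)=\sum_{a\text{ with shape in }Q}v_a\Lambda_a(x).$$

By (a), $T_Q(x)$ has variance at most $\sigma^2\#Q$ at grid points when $Q$ is a box or an antichain.

Let $u=1+7(\log L)^{1/2}$. Call an index $a'$ of shape $r\in\mathcal W$ *bad* if $\sup_{R_{a'}}|T_Q|>u\sigma(\#Q)^{1/2}$ for some box $Q\subset\mathcal W$ whose largest element is $r$. Let $\vartheta_a=1$ if there is a bad $a'$ of strictly smaller shape than $a$ with $R_{a'}\supset R_a$, and let $\vartheta_a=0$ otherwise.

If $a$ has shape $r$, then $\vartheta_a$ depends only on coordinates of $g$ of level less than $|r|-q$. Hence (4.4) shows that $M_{\mathcal C}$ is represented by $V'+V''$, where

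$$V'=\sum_a(1-\vartheta_a)v_ah_a,\qquad V''=\sum_{a\sim b}\vartheta_aM_{ab}g_ah_b.$$

We bound $V'$ first. Fix $x$, and identify each shape $r\in\mathcal W$ with the index of that shape supported on $R_r(x)$. Then $\langle V',1_x\rangle=T_{\mathcal D}(x)+T_{\mathcal A}(x)$. Here $\mathcal D$ is the down-set of shapes $r$ such that no shape $\le r$ is bad, and $\mathcal A$ is the antichain of minimal bad shapes.

There are at most $(L+2)^s$ antichains in $\mathcal W$, each with at most $s$ elements. The Gaussian maximal inequality therefore gives $[\max_{x,\mathcal A}|T_{\mathcal A}(x)|]_L\le C\sigma(sL\ell)^{1/2}$.

Each row $\{r\in\mathcal D:r_2=\text{const}\}$ is an initial segment of $[t,t+s)$. Split it into dyadic intervals according to the binary expansion of its length. Since the lengths are monotone, a given interval is used by consecutive rows. This partitions $\mathcal D$ into boxes whose largest elements are not bad. Boxes of equal width have disjoint rows and disjoint columns, so by the Cauchy–Schwarz inequality their values of $(\#Q)^{1/2}$ add up to at most $(s(L+1))^{1/2}$. There are $O(\ell)$ widths. Thus $|T_{\mathcal D}(x)|\le Cu\sigma\ell(sL)^{1/2}$, and $V'$ obeys (4.5).

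We turn to $V''$. Condition on the coordinates of $g$ whose shapes have first coordinate less than $t$. These determine all the $\vartheta_a$. Then $\langle V'',1_x\rangle$ is centered normal, with standard deviation at most

$$\sum_{(r,r')\in\mathcal C}\Big(\sum_{a\text{ of shape }r}\vartheta_am_a\Big)^{1/2},\qquad m_a=|R_b|M_{ab}^2,\tag{4.6}$$

where $b$ is the index of shape $r'$ with $x\in R_b$.

Fix $(r,r')$. By (b), $\sum m_a\le CL^2$. If $a'$ has its shape in $\mathcal W$, the first side of $R_{a'}$ is at most $2^{-s}\le L^{-30}$ times as long as that of $R_b$. Apply (c) to the part of $R_b$ above this side. It gives

$$\sum_{a:\,R_a\subset R_{a'}}m_a\le L^{-28}.\tag{4.7}$$

Fix a box $Q\subset\mathcal W$ whose largest element $\tilde r$ satisfies $\tilde r\le r$. On each quarter of a rectangle of shape $\tilde r$, $T_Q$ is affine in each variable. So the supremum of $|T_Q|$ over the rectangle is attained at one of the nine vertices of the quarters. Choose one of the nine positions, let $x_a$ be that point of the rectangle containing $R_a$, and put $\zeta_a=T_Q(x_a)/(\sigma(\#Q)^{1/2})$. Each $\zeta_a$ is linear in $g$ and has variance at most one.

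By (b), the sum of $|R_{a'}|v_{a'}^2$ over any one shape is at most $8sL\|g\|_2^2$. Together with the Cauchy–Schwarz inequality and (4.7), this gives

$$\sum_am_a\zeta_a^2\le\sigma^{-2}L^{-28}\sum_{a'\text{ with shape in }Q}|R_{a'}|v_{a'}^2\le CL^{-24}\|g\|_2^2.$$

Therefore $J(g)=\{\sum_am_a(|\zeta_a|-u+1)_+^2\}^{1/2}$ has Lipschitz constant at most $CL^{-12}$. Also $EJ^2\le CL^2e^{-(u-1)^2/2}\le CL^{-22}$. Gaussian concentration yields $[J]_L\le CL^{-11}$.

Now $J^2\ge\sum_am_a1\{|\zeta_a|>u\}$. There are $O(L^4)$ choices of box and position, and $O(L^3)$ pairs in $\mathcal C$. So (4.6) has $[\cdot]_L$-norm $O(L^{-4})$. Hence $[\|V''\|_*]_L\le C$, which is within (4.5). □

We next introduce the random operators to which Lemma 4.2 will be applied. Large weights require a coarser truncation of the Haar expansion, so we cut the weights into layers. For an integer $0\le j<L$ put

$$\tau_j(y)=\min\{(y-j)_+,1\},\quad p_j=E\tau_j(Y_1),\quad B=1+\lfloor j/8\rfloor,\quad k=L-\ell-B.$$

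Then $p_j\le e^{-j}\le C2^{-8B}$ and $L2^B\le n2^{-k}\le2L2^B$.

Let $y_i=(\lceil nU_i\rceil/n,\,i/n)$, and define $\delta_i\in H$ by $\langle\delta_i,f\rangle=f(y_i)$. Note that $\sum_iEf(y_i)=n\int f$ for $f\in H$. Let $M=M_j$ be multiplication by

$$n^{-1/2}\Big(\sum_i\tau_j(Y_i)\delta_i-np_j\Big).$$

Put

$$\Omega=\{r:B(\lfloor r_1/B\rfloor+1)+r_2\le k\},\qquad\Pi=\Pi_j=\sum_{r\in\Omega}P_r,\qquad f_x=(1-\Pi)1_x.$$

The set $\Omega$ contains all shapes of level at most $k-B$ and none of level above $k$. Hence

$$\|f_x\|_2^2\le CL2^{B-k}\le CL^24^B/n.\tag{4.8}$$

Fix a grid point $x$. Let $m_i(y)\le L$ be the last generation in which the $i$th coordinates of $x$ and $y$ share a dyadic interval. Put $\nu=(m_1+m_2-k+3B)_+$. We have

$$1-\Pi=\sum_{l\ge0}(E_{(l+1)B-1}-E_{lB-1})\otimes(1-E_{k-(l+1)B}).$$

Applied to $1_x$, the $l$th term is bounded by one, and it vanishes unless $k-B-m_2\le lB\le m_1+1$. Thus

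$$|f_x|\le\nu/B.\tag{4.9}$$

The set $\{m_1+m_2\ge t\}$ has area at most $(L+1)2^{-t}$. So the probability that $Y_i>j$ and $\nu(y_i)>t$ for some $i$ is at most $e^{-j}n(L+1)2^{3B-k-t}\le CL^22^{-t}$. Consequently

$$\big\|\max_i1\{Y_i>j\}(1+\nu(y_i))\big\|_{\psi_1}\le C\ell.\tag{4.10}$$

For a set $\mathcal P$ of pairs define

$$\sigma_{\mathcal P}^2=\sum_{(r,r')\in\mathcal P}2^{|r'|-|r|},\qquad\omega_{\mathcal P}=\sum_d(1+|d_1|+|d_2|)\,2^{-(d_1^++d_2^+)/2},$$

where $d$ runs over the distinct differences $r-r'$ occurring in $\mathcal P$.

LEMMA 4.3. *Let $\mathcal P$ be either $\Omega^c\times\Omega$ or any set of pairs with $|r'|\le|r|\le k$. For every grid point $x$,*

$$[\|M_{\mathcal P}^*1_x\|_2]_L\le C2^{-4B}(\sigma_{\mathcal P}+L^{1/2}\omega_{\mathcal P})+C2^{-B/2}L\ell.$$

*If $|r'|\le k-30\ell$ throughout $\mathcal P$, the last term may be multiplied by $L^{-13}$.*

PROOF. Let $\phi_{r'}=\sum_{r:(r,r')\in\mathcal P}P_r1_x$. Then $M_{\mathcal P}^*1_x=\sum(\xi_i-E\xi_i)$, where

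$$\xi_i=n^{-1/2}\tau_j(Y_i)\sum_{r'}\phi_{r'}(y_i)P_{r'}\delta_i,\qquad\|\xi_i\|_2^2\le n^{-1}1\{Y_i>j\}\sum_{r'}2^{|r'|}\phi_{r'}(y_i)^2.$$

We estimate the three terms of (4.1). By orthogonality, $\sum E\|\xi_i\|_2^2\le4e^{-j}\sigma_{\mathcal P}^2$.

Next, $\sum E\langle\xi_i,u\rangle^2\le e^{-j}\|\sum_{\mathcal P}(P_r1_x)(P_{r'}u)\|_2^2$. Fix $d$ and put $G_r=1_{R_r(x)}|P_{r-d}u|$. Haar functions of one shape have disjoint supports and constant modulus on them. Hence

$$\int_{R_r(x)\cap R_{r+t}(x)}(P_{r-d}u)^2\le4\|P_{r-d}u\|_2^2\prod_{i=1,2}2^{-(t_i^++d_i)^+}.$$

Since $(t_i^++d_i)^++(t_i^-+d_i)^+\ge2d_i^++(|t_i|-|d_i|)^+$, the Cauchy–Schwarz inequality gives

$$\int G_rG_{r+t}\le4\|P_{r-d}u\|_2\|P_{r+t-d}u\|_2\prod_{i=1,2}2^{-d_i^+-(|t_i|-|d_i|)^+/2}.$$

Summing over $r$ and $t$, we find that $\|\sum_rG_r\|_2$ is at most $C\|u\|_2$ times the $d$th term of $\omega_{\mathcal P}$. So the supremum in (4.1) is at most $Ce^{-j/2}\omega_{\mathcal P}$.

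Finally, $|\phi_{r'}|\le(k-|r'|+1)^2(1+\nu)$. For $\Omega^c\times\Omega$ this follows from (4.9). In the other case it holds because $y\in R_r(x)$ for at most $(m_1+m_2+3-k')_+$ shapes $r$ of level $k'$. It follows that

$$\|\xi_i\|_2^2\le C(L2^k/n)\,1\{Y_i>j\}(1+\nu(y_i))^2,$$

with an extra factor $L^{-26}$ if all $|r'|\le k-30\ell$. Now use $L2^k/n\le2^{-B}$ and (4.10). □

LEMMA 4.4. *Let $g$ be independent of $\{U_i,Y_i\}$. For each value of $M_j$, the operator $\Pi_jM_j$ is represented by a field $V_j$, jointly measurable in $(M_j,g)$, such that*

$$[\|V_j\|_*]_L\le C2^{-B/2}L^{3/2}\ell^{5/2}.$$

PROOF. Write $\Pi M=\Pi M(1-\Pi)+\Pi M\Pi$ and take adjoints of blocks where needed. It then suffices to represent $M_{\mathcal P}$ for three sets: $\Omega^c\times\Omega$, the pairs in $\Omega^2$ with $|r'|\le|r|$, and those with $|r'|<|r|$. A linear field satisfies

$$[\|M_{\mathcal P}g\|_*]_L\le CL^{1/2}\max_x[\|M_{\mathcal P}^*1_x\|_2]_L.\tag{4.11}$$

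For the first set, $\sigma_{\mathcal P}^2\le CL^22^B$. Also $\omega_{\mathcal P}\le C2^{B/4}$, since $d_1+d_2\ge-B$. Lemma 4.3 and (4.11) settle this case.

In each of the other two sets, let $\mathcal F$ consist of the far pairs with $|r|\le k-30\ell$. Every remaining pair satisfies $|r|-|r'|>\ell$, or $|r|>k-30\ell$, or $\max_i(r_i-r_i')<2s_0$. These three groups contribute $O(L^2)$, $O(\ell L^2)$ and $O(\ell L^2)$ to $\sigma_{\mathcal P}^2$, while $\omega_{\mathcal P}\le C$. So (4.11) disposes of them as well.

Let $\Gamma$ be the least constant for which $M$ and $\mathcal F$ satisfy (a)–(c) of Lemma 4.2. We claim that $[\Gamma]_L\le C2^{-B/2}$. There are at most $4^{L+1}$ antichains, so only $2^{O(L)}$ inequalities are involved, and we may treat them one at a time.

For (a), use the second assertion of Lemma 4.3, together with $\sigma_{\mathcal C(Q)}^2\le2\sigma^2\#Q$, $\omega_{\mathcal C(Q)}\le CL^{-10}$ and $\sigma^2\ge1/(2L)$.

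For (b), use (4.2) with $\rho=n^{-1/2}2^{|r|}$ and $v=e^{-j}2^{|r|}$. For (c), use it with the same $\rho$ and $v=e^{-j}2^{|r|}L^{-30}$. The required bounds follow because $2^{|r|}\le2^{-B}nL^{-31}$ and $|R_b|\le8L2^{-|r|}$.

Lemma 4.2, applied conditionally on $M$, finishes the proof. Its construction is explicit and hence measurable. □

LEMMA 4.5. *There is a Brownian sheet $W$ on $[0,1]\times[0,n]$, independent of $U_1,\ldots,U_n$, such that*

$$\Big[\max_{m\le n}\sup_s\Big|\sum_{i\le m}(Y_i-1)1\{U_i\le s\}-W(s,m)\Big|\Big]_L\le CL^{3/2}\ell^{5/2}.$$

PROOF. Let $Z_{ij}=\tau_j(Y_i)-1\{j<Y_i\le j+1\}$. These variables are centered, $|Z_{ij}|\le1\{Y_i>j\}$, and

$$Y_i-1=\sum_{j<L}Z_{ij}+(Y_i-L-1)1\{Y_i>L\}.$$

Integration by parts gives $E[Z_{ij}f(Y_i)]=E[\tau_j(Y_i)f'(Y_i)]$ for smooth $f$ with bounded derivative.

Put $Z=\sum(Y_i-1)\delta_i$ and $G=n^{1/2}g$. Split them as $Z=Z'+Z''$ and $G=G'+G''$, where

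$$Z'=\sum_{j<L}\sum_iZ_{ij}\Pi_j\delta_i,\qquad G'=\sum_{j<L}p_j\Pi_jG.$$

By (4.1) and (4.8)–(4.10),

$$\Big[\sum_iZ_{ij}f_x(y_i)\Big]_L\le C(2^{-3B}L^{3/2}+L\ell/B).$$

Moreover $E\exp\{\frac12\sum_i|Y_i-L-1|1\{Y_i>L\}\}\le(1+Ce^{-L})^n\le C$. Summing over $j$ gives $[\|Z''\|_*]_L\le CL^{3/2}$. The same bound holds for $G''$, by (4.8) and $\sum_{j<L}p_j=1-e^{-L}$.

Condition on $(y_1,\ldots,y_n)$, which takes finitely many values, and let $\Xi_\theta=Z\cos\theta+G\sin\theta$. Integration by parts in the $Y_i$ and in $g$ gives

$$E\langle-Z'\sin\theta+G'\cos\theta,\nabla\phi(\Xi_\theta)\rangle=-n^{1/2}\sin\theta\cos\theta\sum_jE\operatorname{tr}(\Pi_jM_j\nabla^2\phi(\Xi_\theta)).$$

Apply the definition of a representation, given the weights, to $g\mapsto\phi(\Xi_\theta)$. The right side becomes $-\cos\theta\sum_jE\langle V_j,\nabla\phi(\Xi_\theta)\rangle$. Hence (4.3) holds conditionally, with

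$$\mathcal V_\theta=-\cos\theta\sum_jV_j-Z''\sin\theta+G''\cos\theta.$$

The endpoints of the superposition curve couple the conditional law of $Z$ with the law of $G$. Draw $\tilde G$ from this coupling, given $Z$ and the $y_i$. Its conditional law given $U_1,\ldots,U_n$ is that of $G$, so it is independent of them. The inequalities of Minkowski and Jensen, with Lemma 4.4, give

$$[\|Z-\tilde G\|_*]_L\le\int_0^{\pi/2}[\|\mathcal V_\theta\|_*]_L\,d\theta\le CL^{3/2}\ell^{5/2}.$$

Set $W(x_1,nx_2)=\langle\tilde G,1_x\rangle$ at grid points, and complete $W$ to a Brownian sheet by independent randomization.

It remains to control the $n$ grid intervals $I$ of the first variable. On $I$, the weighted sum varies by at most $\sum_i|Y_i-1|1\{U_i\in I\}$. The increment of $W$ on $I$ is bounded by a variable distributed as the supremum norm of a sheet on the unit square. Both variables have bounded $\psi_1$-norms, so they add only $O(L)$. □

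PROOF OF THEOREM 2.1. Divide the positive integers into consecutive blocks of lengths $2^L$, where $L=2^k$ and $k\ge k_0$. Apply Lemma 4.5 independently in each block and join the sheets. The resulting sheet $W$ is independent of $\{U_i\}$.

By Markov's inequality and the Borel–Cantelli lemma, the error in block $k$ is a.s. $O(2^{3k/2}k^{5/2})$. The sum of the errors up to block $k$ has the same order. An index $n$ in block $k>k_0$ satisfies $\log_2n\ge2^{k-1}$. So the Kiefer process $K(s,t)=W(s,t)-sW(1,t)$ satisfies

$$\sup_s|T(s,n)-K(s,n)|=O(n^{1/2}l_{5/2}(n))\quad\text{a.s.}$$

Lemma 4.1 transfers this to $d_n$ and $d_{\alpha n}$.

For $d_n^*$, list the masses $Y_i/S_n$ in increasing order of the $X_i$, breaking ties by index. Their partial sums $V_{1n},\ldots,V_{n-1,n}$ are uniform order statistics independent of $\mathbf X$. With $V_{0n}=0$ and $V_{nn}=1$, we have $D_n(x)=V_{nF_n(x),n}$.

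The variables $n^{1/2}(V_{jn}-j/n)$ can be coupled with a Brownian bridge at the points $j/n$, with maximal error $Cn^{-1/2}\log n$ outside an event of probability $Cn^{-2}$ [Ray and van der Vaart (2021), Theorem 2]. The same is true of the empirical process of $n$ independent uniform variables $U_{1n}^*,\ldots,U_{nn}^*$ [Komlós, Major and Tusnády (1975), Theorem 3].

Glue the two couplings along the bridge, and draw the $U_{in}^*$ given the $V_{jn}$ with fresh randomness. They are independent of $\mathbf X$, so the $F_n^{-1}(U_{in}^*)$ form a bootstrap sample. For this sample, $\sup|d_n^*-d_n|=O(n^{-1/2}\log n)$ a.s. The conditional statements now follow from Fubini's theorem. □

We turn to the lower bound, and no longer use the notation of Lemmas 4.2–4.5. Let $L$ be large and $b=4096$. Let $\varepsilon$ be the product of the first four Rademacher functions on $[0,1]$. It is orthogonal to cubics. Its primitive vanishes at both ends, is orthogonal to quadratics, is antisymmetric about $1/2$, and is affine on each of 16 equal pieces.

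For a $b$-adic interval $I$ of generation at most $L$, let $\varepsilon_I$ be $\varepsilon$ transported to $I$. Let $\lambda_I$ be its primitive, normalized in $L^2$. For $R=I\times J$ put $\varepsilon_R=\varepsilon_I\otimes\varepsilon_J$ and $\lambda_R=\lambda_I\otimes\lambda_J$. The $\varepsilon_R$ are orthogonal and the $\lambda_R$ are orthonormal. The shape $r$ of $R$ is now its pair of generations, so $|R|=b^{-k}$ on level $k=|r|$. For arrays indexed by rectangles write

$$\langle z,z'\rangle_k=\sum_{R\text{ of level }k}|R|z_Rz_R',\qquad|z|_k^2=\langle z,z\rangle_k.$$

Let $\eta=(\eta_R)$ and $g=(g_R)$ be independent standard Gaussian arrays, and put

$$M_{RR'}=\sum_{R''}\eta_{R''}\int\lambda_{R''}\lambda_R\lambda_{R'}.$$

For a function $\Phi(\eta,g)$ define

$$\mathcal D\Phi=\sum_R|R|^{-3/2}\frac{\partial\Phi}{\partial g_R}\varepsilon_R,\qquad\Theta(\Phi)=E\Big[\Phi\sum_{R,R'}M_{RR'}(g_Rg_{R'}-1\{R=R'\})\Big].$$

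The $L^1$ norm of $\mathcal D\Phi$ on the square measures the sensitivity of $\Phi$ to a uniform error. The number $\Theta(\Phi)$ measures how well $\Phi$ detects the dependence between the bootstrap and the data.

LEMMA 4.6. *There is a measurable function $\Phi$, bounded by $C^L$ and Lipschitz in $g$, such that $E\|\mathcal D\Phi\|_1\le3$ and $\Theta(\Phi)\ge cL^{3/2}(\log L)^{1/2}$.*

PROOF. *Step* 1: *The matrix $M$.* By Bessel's inequality, for every $R$ and every shape $r'$,

$$\sum_{R'\text{ of shape }r'}EM_{RR'}^2\le Cb^{|r'|}.\tag{4.12}$$

Let $M_k$ be the block of $M$ on level $k\le L$, with its diagonal replaced by zero. Two distinct intersecting rectangles of this level have the form $R=I\times J$ and $R'=I'\times J'$, with $I\subsetneq I'$ and $J'\subsetneq J$. Write $z_I$ for the center of $I$. The vanishing moments and the symmetry of $\lambda_I^2$ give

$$M_{RR'}=\eta_{R\cap R'}\,\lambda_{I'}(z_I)\,\lambda_J(z_{J'}).$$

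On a given level the intersection determines the pair, so the entries of $M_k$ above the diagonal are independent. Also $\sum_I|I|\lambda_{I'}(z_I)^2\ge1/2$ when $I$ runs over any one later generation. Hence

$$E\sum_{R,R'}|R|^2(M_k)_{RR'}^2\ge k(k+1)/4.\tag{4.13}$$

A symmetric $N\times N$ matrix with independent centered Gaussian entries of variances $s_{ij}^2$ has expected norm at most $C\{\max_i(\sum_js_{ij}^2)^{1/2}+\max s_{ij}(\log N)^{1/2}\}$ [Bandeira and van Handel (2016), Theorem 1.1]. By (4.12), $E\|M_k\|_{\rm op}\le C(Lb^k)^{1/2}$.

Let $\beta\in(0,1)$ be a small absolute constant, to be chosen in Step 4. Put $A_k=\beta(Lb^k)^{-1/2}M_k$ on the event $\mathcal G_k$ that this matrix has norm at most one. Put $A_k=0$ otherwise, and also for $k>L$. Then $P(\mathcal G_k^c)\le C\beta$. Define

$$\beta_k=\frac{\beta}{(L-k)(\log L)^{1/2}}\quad\text{for }L/2\le k\le L-L^{3/4},$$

and $\beta_k=0$ for other $k$. Then

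$$\beta_k\le L^{-3/4},\quad\sum\beta_k^2\le CL^{-3/4},\quad\sum(L-k)\beta_k^2\le\beta^2,\quad\sum\beta_k\asymp\beta(\log L)^{1/2}.\tag{4.14}$$

*Step* 2: *A positive density.* We define coefficients $f_R$ level by level. Put $\pi_r=1+\sum f_R\varepsilon_R$, where the sum is over rectangles of shape $\le r$. Thus $\pi_r=1$ if a coordinate of $r$ is $-1$. On a rectangle $R=I\times J$ of shape $r$,

$$\pi_{r-(1,1)}=\gamma_R,\qquad\pi_{r-(0,1)}=\gamma_R+a_R\varepsilon_I,\qquad\pi_{r-(1,0)}=\gamma_R+a_R'\varepsilon_J.$$

The numbers $\gamma_R-1$, $a_R$ and $a_R'$ are signed sums of the $f_{R'}$ over three disjoint sets of rectangles $R'\supsetneq R$. Assume inductively that the three displayed functions are positive. Put

$$p_R=\frac{a_Ra_R'}{\gamma_R},\qquad\kappa_R=\frac{|a_R|\vee|a_R'|}{\gamma_R}<1,\qquad\chi_R=\big(1-8\max\{|\gamma_R-1|,|a_R|,|a_R'|\}\big)_+.$$

These depend only on $\eta$ and the lower levels of $g$. Let $\bar g_R$ be $g_R$ clipped to $[-L^{3/4},L^{3/4}]$. On level $k$ set

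$$u_R=\chi_R\bar g_R,\qquad w_R=\beta_k(A_ku)_R,\qquad f_R=p_R+\chi_R\bar w_R,$$

where $\bar w_R$ is $w_R$ clipped to $[-1/4,1/4]$. On $R$ we then have

$$\pi_r=\pi_r^0+\chi_R\bar w_R\varepsilon_R,\qquad\pi_r^0=\pi_{r-(0,1)}\pi_{r-(1,0)}/\pi_{r-(1,1)}.$$

If $\chi_R>0$, then $\pi_r^0\ge1/2$ on $R$. So $\pi_r$ is positive, and it is a probability density.

Given $\eta$ and the lower levels, $w_R$ is symmetric with variance at most $\beta_k^2$. Since $-t\le-\log(1+t)\le-t+t^2$ for $|t|\le1/2$,

$$0\le\iota(r):=-E\int\log(\pi_r/\pi_r^0)\le4\beta_{|r|}^2,\qquad-E\int\log\pi_r=\sum_{r'\le r}\iota(r').$$

At most $|r|-k+1$ shapes $r'\le r$ have level $k$. So for $|r|<L$ the last sum is at most $4\beta^2$, by (4.14). Pinsker's inequality gives $E\|\pi_r-1\|_1\le C\beta$, and therefore

$$E\sum_{R\text{ of shape }r}|R|(1-\chi_R)\le C\beta,\qquad|r|<L.\tag{4.15}$$

The average over $R$ of $-\log(\pi_{r-(0,1)}/\pi_{r-(1,1)})$ is at least $a_R^2/(2\gamma_R^2)$. The expected integral of this function over the square is $\sum_{j<r_2}\iota(r_1,j)\le4\sum\beta_k^2$. The same argument applies to $a_R'$. Hence, for every shape $r$,

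$$E\sum_{R\text{ of shape }r}|R|\kappa_R^2\le CL^{-3/4}.\tag{4.16}$$

*Step* 3: *The function and its gradient.* Define

$$\Phi=\sum_R|R|^{3/2}\big(\bar g_Rp_R+\tfrac12u_Rw_R\big).$$

It is bounded by $C^L$, because $|p_R|\le\gamma_R\le1/|R|$ and $\|A_k\|_{\rm op}\le1$. It is Lipschitz in $g$, and almost everywhere

$$|R|^{-3/2}\partial\Phi/\partial g_R=1\{|g_R|<L^{3/4}\}(p_R+\chi_Rw_R)+e_R.\tag{4.17}$$

Here $e_R$ comes from the dependence of $p$ and $\chi$ at higher levels on $g_R$.

Each $w_R$ is conditionally sub-Gaussian with parameter $\beta_k$. So the probability that any clipping takes place is at most $C^L\exp(-cL^{3/2})$. In the expectations below we may therefore replace the first term on the right of (4.17) by $f_R$, or by $p_R+\chi_Rw_R$, at a cost $o(1)$.

To bound $e$, perturb level $l$ of $g$ in a direction $z$, and denote one-sided derivatives by dots. On level $l$ we have $|\dot f|_l\le\beta_l|z|_l$. On a level $k>l$ put $s_R=\sum_{R'\supsetneq R}|\dot f_{R'}|$. Then

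$$|\dot p_R|\le\kappa_Rs_R,\qquad|\dot\chi_R|\le8s_R,\qquad|\dot w|_k\le\beta_kL^{3/4}|\dot\chi|_k\le|\dot\chi|_k.$$

So $|\dot f|_k\le11|s|_k$. Grouping the $R'$ by the difference of shapes gives $|s|_k\le\sum_{l\le j<k}(k-j+1)|\dot f|_j$. Since $\sum_{i\ge1}(i+1)25^{-i}<1/11$, induction yields

$$|\dot f|_k\le11|s|_k\le25^{k-l}\beta_l|z|_l,\qquad k>l.\tag{4.18}$$

By the symmetry of $A_k$,

$$\langle e,z\rangle_l=\sum_{k>l}64^{l-k}\langle\bar g,\dot p+\dot\chi w\rangle_k.$$

Hence $|e|_l\le\beta_l\sum_{k>l}(25/64)^{k-l}|t|_k$, where $t_R=|g_R|(\kappa_R+8|w_R|)$. The variable $g_R$ is independent of $(\kappa_R,w_R)$, since $A_k$ has zero diagonal. Thus (4.16) gives $E|t|_k^2\le CL^{1/4}$. By (4.14),

$$\sum_lE|e|_l^2\le CL^{-1/2}.\tag{4.19}$$

Consequently $E\|\mathcal D\Phi\|_1\le E\|\pi_{(L,L)}-1\|_1+o(1)\le3$.

*Step* 4: *The value of $\Theta$.* For $R$ of level $k$ and $l\le k$, put

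$$v_R^l=|R|^{1/2}\sum_{R'\text{ of level }l}M_{RR'}g_{R'}.$$

By (4.12), $\{E(v_R^l)^4\}^{1/2}\le CLb^{l-k}$. In each term of $\Theta$, integrate by parts in a variable of the higher level. This gives

$$\Theta(\Phi)=\sum_kE\Big\langle p+\chi w+e,\ v^k+2\sum_{l<k}v^l\Big\rangle_k+o(1).$$

By (4.19), the terms containing $e$ add up to $O(L^{5/4})$. Reversing the sign of $g$ on level $k$ shows that $E\langle p,v^k\rangle_k=0$, and that $E\langle\chi w,v^l\rangle_k=0$ for $l<k$.

For $l<k$, let $z$ be an independent copy of level $l$ of $g$, and let $\tilde v^l$ be $v^l$ computed from $z$. Integration by parts gives $E\langle p,v^l\rangle_k=E\langle\dot p,\tilde v^l\rangle_k$. By (4.16) and $\kappa\le1$, we have $E|\kappa\tilde v^l|_k^2\le CL^{2-3/8}b^{l-k}$. With (4.18) and $E|z|_l^2\le L+1$, this shows

$$|E\langle p,v^l\rangle_k|\le CL^{21/16}\beta_l(25/64)^{k-l}.$$

These terms add up to $o(L^{3/2})$.

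The remaining terms, for $\beta_k>0$, are

$$E\langle\chi w,v^k\rangle_k=\beta\beta_kL^{-1/2}\varrho\,E\Big[1_{\mathcal G_k}\sum_{R,R'}|R|^2\chi_R\chi_{R'}(M_k)_{RR'}^2\Big],$$

where $\varrho=Eg_R\bar g_R\ge1/2$. By (4.12), each variable $|R|\sum_{R'}(M_k)_{RR'}^2$ has second moment at most $CL^2$. By (4.15) and the Cauchy–Schwarz inequality, dropping the factor $1_{\mathcal G_k}\chi_R\chi_{R'}$ changes the last expectation by at most $C\beta^{1/2}L^2$, with $C$ not depending on $\beta$. For small $\beta$, (4.13) therefore shows that this expectation is at least $cL^2$. Summing over $k$ and using (4.14) completes the proof. □

PROOF OF THEOREM 2.2. We first smooth $\Phi$ and make it even in $g$. With $(\eta',g')$ standard Gaussian, put

$$\Psi(\eta,g)=\tfrac12\sum_\pm E'\Phi\big((\eta+\eta')/\sqrt2,\ \pm(g+g')/\sqrt2\big).$$

Then $\Psi$ and its derivatives of order at most six are bounded by $C^L$. Jensen's inequality gives $E\|\mathcal D\Psi\|_1\le3$. The polynomial in the definition of $\Theta$ is even in $g$ and lies in the third Hermite chaos, so $\Theta(\Psi)=2^{-3/2}\Theta(\Phi)$.

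Let $m=2^{aL}$, where $a$ is a large absolute integer. The increments $B_i=K(\cdot,i)-K(\cdot,i-1)$ are independent Brownian bridges. By hypothesis they are independent of the $U_i=F_0(X_i)$. Define

$$\hat\eta_R=m^{-1/2}\sum_{i\le m}\lambda_R(U_i,i/m),\qquad\hat g_R=m^{-1/2}\sum_{i\le m}(Y_i-1)\lambda_R(U_i,i/m),$$

$$\check g_R=m^{-1/2}\sum_{i\le m}\int\lambda_R(s,i/m)\,dB_i(s).$$

Both $(\hat\eta,\hat g)$ and $(\hat\eta,\check g)$ have the form $m^{-1/2}\sum\zeta_i$, with independent centered $\zeta_i$ whose dimension and fourth moments are at most $C^L$. Their covariance matrices consist of Riemann sums and are within $C^L/m$ of the identity. For such a sum,

$$E\Psi\Big(m^{-1/2}\sum\zeta_i\Big)=E\Psi(\eta,g)+\frac1{6m^{3/2}}\sum_i\langle E\zeta_i^{\otimes3},E\nabla^3\Psi(\eta,g)\rangle+O(C^L/m).$$

To see this, replace the summands one at a time by Gaussian vectors with the same covariance, using Taylor's formula with a fourth-order remainder. A second replacement of the same kind evaluates each expected third derivative at $(\eta,g)$, with error $O(C^Lm^{-1/2})$.

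Now compare the third moments of the two sums. Those of type $\eta\eta\eta$ agree, and those of type $\eta\eta g$ vanish. Those of type $ggg$ do not contribute, because $\Psi$ is even in $g$. The moments of type $\eta_{R''}g_Rg_{R'}$ vanish for $\check g$, by independence. For $\hat g$ their average is $\int\lambda_{R''}\lambda_R\lambda_{R'}+O(C^L/m)$. Gaussian integration by parts therefore gives

$$E\Psi(\hat\eta,\hat g)-E\Psi(\hat\eta,\check g)=\tfrac12m^{-1/2}\Theta(\Psi)+O(C^L/m).\tag{4.20}$$

The function $\|\mathcal D\Psi\|_1$ is bounded by $C^L$ and is $C^L$-Lipschitz. Smoothing it at a scale $C^{-L}$ and replacing summands again shows that $E\|\mathcal D\Psi(\hat\eta,\check g)\|_1\le4$ when $a$ is large.

Let $\Delta=\max_{n\le m^3}\sup_s|T(s,n)-K(s,n)|$. Integration by parts in both variables gives, with an absolute constant $c_0$,

$$\hat g_R-\check g_R=c_0m^{-1/2}|R|^{-3/2}\iint\varepsilon_R(s,t)\,(T-K)(s,\lfloor mt\rfloor)\,ds\,dt.$$

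By Taylor's formula, we obtain the pathwise bound

$$\Psi(\hat\eta,\hat g)-\Psi(\hat\eta,\check g)\le Cm^{-1/2}\Delta\|\mathcal D\Psi(\hat\eta,\check g)\|_1+C^L\Delta^2/m.\tag{4.21}$$

Repeat the construction on each of the first $m^2$ consecutive blocks of $m$ indices. The bound (4.21) holds for each block with the same $\Delta$. The copies of $(\hat\eta,\hat g)$ are i.i.d., and so are the copies of $(\hat\eta,\check g)$, however $K$ depends on the weights.

Consider the block averages of $\Psi(\hat\eta,\hat g)$, $\Psi(\hat\eta,\check g)$ and $\|\mathcal D\Psi(\hat\eta,\check g)\|_1$. By Chebyshev's inequality, all three lie within $m^{-1/2}$ of their means outside an event of probability $C^L/m$. This is summable in $L$ when $a$ is large. Averaging (4.21) and using (4.20), we find that almost surely, for all large $L$,

$$cL^{3/2}(\log L)^{1/2}\le C\Delta+C^Lm^{-1/2}\Delta^2.$$

Hence $\Delta\ge cL^{3/2}(\log L)^{1/2}$ for all large $L$. Since $\log m^3$ is a fixed multiple of $L$, it follows that

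$$\limsup_{n\to\infty}\frac{\sup_s|T(s,n)-K(s,n)|}{n^{1/2}l_{1/2}(n)}\ge c\quad\text{a.s.}$$

A continuous $F_0$ takes every value in $(0,1)$. Lemma 4.1 and Fubini's theorem now give (2.3) for both $d_n$ and $d_{\alpha n}$. □

## REFERENCES

ADAMCZAK, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.* **13** 1000–1034.

ALVAREZ-ANDRADE, S. and BOUZEBDA, S. (2013). Strong approximations for weighted bootstrap of empirical and quantile processes with applications. *Statist. Methodol.* **11** 36–52.

AMBROSIO, L., GIGLI, N. and SAVARÉ, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, Basel.

BANDEIRA, A. S. and VAN HANDEL, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **44** 2479–2506.

DEHEUVELS, P. (1997). Strong laws for local quantile processes. *Ann. Probab.* **25** 2007–2054.

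EFRON, B. (1979). Bootstrap methods: Another look at the jackknife. *Ann. Statist.* **7** 1–26.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

HALÁSZ, G. (1981). On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory* **2** 79–94. Academic, London.

HORVÁTH, L., KOKOSZKA, P. and STEINEBACH, J. (2000). Approximations for weighted bootstrap processes with an application. *Statist. Probab. Lett.* **48** 59–70.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent rv's and the sample df, I. *Z. Wahrsch. verw. Gebiete* **32** 111–131.

LEDOUX, M., NOURDIN, I. and PECCATI, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* **25** 256–306.

LEE, H. K. H. and CLYDE, M. A. (2004). Lossless online Bayesian bagging. *J. Mach. Learn. Res.* **5** 143–151.

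LO, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* **15** 360–375.

RAY, K. and VAN DER VAART, A. (2021). On the Bernstein–von Mises theorem for the Dirichlet process. *Electron. J. Statist.* **15** 2224–2246.

RUBIN, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9** 130–134.

TEMLYAKOV, V. N. (1995). Some inequalities for multivariate Haar polynomials. *East J. Approx.* **1** 61–72.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

WENGIEL, N. (2026). Resolving Tusnády's problem. arXiv:2611.06998.
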